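# Divergence of Conditioned Stochastic Gradient Descent in Adaptive Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *conditioned* stochastic gradient descent (SGD) when it fits an importance sampler by minimizing the forward Kullback–Leibler divergence, with the inverse of a running estimate of the Fisher information as conditioning matrix. This algorithm is asymptotically efficient provided that it converges. We decide whether it converges in the Gaussian location model, where the objective is quadratic. In dimension one it converges almost surely. In every dimension $d\ge2$ it escapes to infinity with positive probability, even when started at the minimizer with the exact Fisher matrix. Keeping the eigenvalues of the conditioning matrices in a fixed compact interval of $(0,\infty)$ restores almost sure convergence. For every such conditioning, however, the probability of being away from the minimizer at time $n$ is $(\log n)^{-1/2+o(1)}$. With the exact Fisher matrix, this is also the rate in the central limit theorem.

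## 1 Introduction

Consider the approximation of a target density $q^\star$ by a member of a parametric family,
$$
\min_{\theta\in\mathbb R^d}\Big\{F(\theta)=\int q^\star\log(q^\star/q_\theta)\Big\},
$$
where $q^\star$ can be evaluated but not sampled. This problem arises in *adaptive importance sampling* (Delyon and Portier, 2018) and *variational inference* (Jerfel et al., 2021). Leluc and Portier (2023, Section 4.2) propose to solve it by *conditioned* SGD. One draws $X_{k+1}\sim q_{\theta_k}$, computes the weight $v_{k+1}=(q^\star/q_{\theta_k})(X_{k+1})$ and the score $\nabla_{k+1}=\nabla_\theta\log q_{\theta_k}(X_{k+1})$, and sets
$$
\theta_{k+1}=\theta_k+\gamma_{k+1}v_{k+1}\,\mathcal I_k^{-1}\nabla_{k+1},\qquad
\mathcal I_{k+1}=(1-\gamma_{k+1})\mathcal I_k+\gamma_{k+1}v_{k+1}\nabla_{k+1}\nabla_{k+1}^\top .
$$
If both sequences converge to their intended limits and $\gamma_k\sim1/k$, their central limit theorem shows that $\theta_k$ attains the Cramér–Rao bound. It then has the same limit law as the oracle algorithm that knows the Fisher matrix.

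The same weights drive the iterate and its conditioning matrix, and their variance can grow exponentially with the objective. We therefore ask whether the equivalence with the oracle holds globally: *does the algorithm converge, and can estimating the conditioning matrix change the answer?*

**Related work.** The convergence theorems of Leluc and Portier (2023) and Boyer and Godichon-Baggioni (2023) assume that the second moment of the stochastic gradient grows at most linearly with $F$. They also assume a control of the eigenvalues of the conditioning matrices, which Bercu et al. (2020) enforce by truncation. For deterministic matrix learning rates and locally bounded noise moments, Patel et al. (2022) prove that the iterates either approach stationary points or diverge. None of these results decides our question.

Estimating the Fisher matrix by outer products of scores is classical (Amari et al., 2000). Kunstner et al. (2019) show that such estimates can distort the gradient field away from the optimum. In adaptive importance sampling, stability is usually obtained by modifying the algorithm, through truncation or projection (Arouna, 2004; Akyildiz and Míguez, 2021) or defensive mixtures (Delyon and Portier, 2021). For variance minimization, Lemaire and Pagès (2010) identify the fast growth of the gradient noise as the obstacle and remove it by a change of variables. We analyze the recursion above without such modifications.

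**Contributions.** We answer the question in the well-specified Gaussian location model. The main result is a transition in the dimension: the algorithm converges almost surely if and only if $d=1$. For $d\ge2$ it diverges with positive probability from every initial state, and this probability tends to one as the starting point moves away. The oracle converges almost surely in all dimensions, so the divergence is caused by the estimation of the conditioning matrix.

The second result covers every adapted conditioning with eigenvalues bounded away from zero and infinity. All these algorithms converge almost surely, and all have failure probability $(\log n)^{-1/2+o(1)}$ at time $n$. They converge in $L^p$ exactly when $p<1$.

**Outline.** Section 2 presents the model and the known central limit theorem. Section 3 states the main results, Section 4 gives their consequences for efficiency, and Section 5 concludes. The proofs are in the appendix.

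## 2 Mathematical background

### 2.1 Problem setup

We write $\|\cdot\|$ for the Euclidean and operator norms. The next two assumptions hold throughout.

**Assumption 1 (Gaussian location model).** $q_\theta=\mathcal N(\theta,I_d)$ and $q^\star=q_0$.

Any other target mean, and any known covariance shared by the target and the samplers, reduce to this case by an affine change of variables. Here $F(\theta)=\|\theta\|^2/2$, and both the Hessian and the Fisher matrix equal $I_d$.

**Assumption 2 (Learning rates).** $\gamma_k=1/(k+k_0)$ for some $k_0\ge1$.

This is the efficient schedule. The shift $k_0$ keeps $\mathcal I_1$ invertible and may be arbitrarily large.

Write $X_{k+1}=\theta_k+Z_{k+1}$. The standard Gaussian vectors $Z_k$ are adapted to a filtration $(\mathcal F_k)$, and $Z_{k+1}$ is independent of $\mathcal F_k$. Given a deterministic $\theta_0$ and $\mathcal F_k$-measurable symmetric positive definite matrices $C_k$, conditioned SGD reads
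$$
\theta_{k+1}=\theta_k+\gamma_{k+1}v_{k+1}C_kZ_{k+1},\qquad v_{k+1}=\exp\big(-\langle\theta_k,Z_{k+1}\rangle-\|\theta_k\|^2/2\big).\tag{1}
$$
Let $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on $\mathcal F_k$. Let $\mathbb E^\star$ and $\mathbb P^\star$ denote integration over $X\sim\mathcal N(0,I_d)$. For nonnegative or integrable $\varphi$,
$$
\mathbb E_k[v_{k+1}\varphi(X_{k+1})]=\mathbb E^\star[\varphi(X)].\tag{2}
$$
Dropping the index $k+1$, Gaussian integration gives
$$
\mathbb E_k[vZ]=-\theta_k,\qquad \mathbb E_k[vZZ^\top]=I_d+\theta_k\theta_k^\top,\qquad \mathbb E_k[v^2ZZ^\top]=e^{\|\theta_k\|^2}(I_d+4\theta_k\theta_k^\top).\tag{3}
$$

### 2.2 Weak convergence of conditioned SGD

The stochastic gradient $-vZ$ is unbiased, its moments are locally bounded in $\theta$, and its covariance tends to $I_d$ as $\theta\to0$. Theorem 2 and Corollary 1 of Leluc and Portier (2023) therefore specialize as follows.

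**Theorem 1 (Leluc and Portier).** *If $\theta_k\to0$ and $C_k\to I_d$ almost surely, then $\sqrt n\,\theta_n\rightsquigarrow\mathcal N(0,I_d)$.*

Their almost sure convergence theorem cannot supply the first hypothesis. It needs $\mathbb E_k\|vZ\|^2=O(1+F(\theta_k))$, which fails by (3).

## 3 The stability of conditioned SGD under importance sampling

### 3.1 Framework and examples

**Example 1.** *(Oracle)* Take $C_k=I_d$, the inverse of the exact Fisher matrix.

**Example 2.** *(Estimated Fisher matrix)* Take $C_k=\mathcal I_k^{-1}$, where $\mathcal I_0\succ0$ is deterministic and
$$
\mathcal I_{k+1}=(1-\gamma_{k+1})\mathcal I_k+\gamma_{k+1}v_{k+1}Z_{k+1}Z_{k+1}^\top.\tag{4}
$$
Section 4.2 of Leluc and Portier (2023) denotes this average itself by $C_k$. It is its inverse that gives efficiency in a general model, as in their Section 4.1.

**Example 3.** *(Clamped estimate)* Take for $C_k$ the matrix $\mathcal I_k^{-1}$ with its eigenvalues clamped to a fixed interval $[\mu,\nu]$, where $0<\mu\le1\le\nu$.

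### 3.2 Main result

**Theorem 2 (Transition in the dimension).** *Let $(\theta_k,\mathcal I_k)$ be given by Example 2, with any initial state.*

1. *Almost surely, either $(\theta_k,\mathcal I_k)\to(0,I_d)$ or $\|\theta_k\|\to\infty$. The first alternative has positive probability.*
2. *If $d=1$, the first alternative has probability one.*
3. *If $d\ge2$, the second alternative has positive probability. Moreover, for every $\rho\in(0,1/2)$ there is a constant $K$, not depending on $\theta_0$, such that*
$$
\mathbb P(\|\theta_k\|\to\infty)\ge1-K(1+\|\theta_0\|)^{-\rho}.
$$

Thus $\sqrt n\,\theta_n$ has the efficient Gaussian limit when $d=1$. When $d\ge2$ it is not tight, even if $\theta_0=0$ and $\mathcal I_0=I_d$.

**Sketch of the proof.** Far from the origin almost all weights are negligible. Those that matter come from samples near the midpoint $\theta/2$, and their density is nearly proportional to $v^{-3/2}$. In dimension one, the iterate jumps towards the origin and sometimes overshoots it. The two effects balance exactly on the logarithmic scale, and the process is recurrent.

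In higher dimensions, the scores of the relevant samples are $-\theta/2+O(1)$. The estimate $\mathcal I_k$ becomes elongated along $\theta$, so its inverse turns the steps almost orthogonal to $\theta$. Orthogonal steps increase $\|\theta\|$. To make this rigorous, we introduce a potential that compares the shape of $\mathcal I_k$ with $I_d+\theta\theta^\top$. Whenever an inward jump is comparatively likely, a decrease of this potential is far more likely. Combining the potential with negative powers of $\|\theta\|$ gives a supermartingale near infinity.

**Comparison with previous works.** Theorem 2 does not contradict the general theorems of Leluc and Portier (2023). It shows that the convergence asserted in their Section 4.2 needs further hypotheses, even in the Gaussian location model. Part 1 is the analogue, for these random gains, of the alternative of Patel et al. (2022). Parts 2 and 3 determine when divergence actually occurs.

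The criticality of tail index $1/2$ for walks that jump towards the origin is known from oscillating random walks (Kemperman, 1974). Our proof of part 2 follows the Lyapunov approach of Menshikov et al. (2018). The potential in part 3 is inspired by the trace and log-determinant function of Byrd and Nocedal (1989).

### 3.3 Convergence under bounded conditioning

**Assumption 3 (Eigenvalues).** There are constants $0<\mu\le\nu$ such that $\mu I_d\preceq C_k\preceq\nu I_d$ for all $k$.

This covers Examples 1 and 3. It also covers any learning rate of exact order $1/k$, since a bounded scalar factor can be absorbed into $C_k$. The matrices need not converge.

**Theorem 3 (Logarithmic failure probability).** *Let $(\theta_k)$ be given by (1) under Assumption 3, with any $d\ge1$ and any $\theta_0$.*

1. *$\theta_k\to0$ almost surely, and $\mathbb P(\sup_k\|\theta_k\|>x)=O(x^{-\rho})$ as $x\to\infty$ for every $\rho\in(0,1)$.*
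2. *For every $\varepsilon>0$, $\ \mathbb P(\|\theta_n\|>\varepsilon)=(\log n)^{-1/2+o(1)}$.*
3. *$\sqrt{\log n}\;\mathbb P\big(\|\theta_n\|\ge\sqrt{\log n}\big)\to\infty$.*

Part 3 shows that the $o(1)$ in part 2 cannot be removed. The exponent comes from two facts. A cascade of overshoots reaches distance $R$ with probability $R^{-1+o(1)}$. The iterate then hardly moves for about $e^{R^2/2}$ steps, which is the sample size $e^{\mathrm{KL}}$ identified by Chatterjee and Diaconis (2018).

## 4 Consequences for asymptotic efficiency

Let $\Delta_n$ be the supremum, over half-spaces $\mathcal H$, of $|\mathbb P(\sqrt n\,\theta_n\in\mathcal H)-\mathbb P^\star(X\in\mathcal H)|$.

**Corollary 1 (Moments and normal approximation).** *Suppose that Assumption 3 holds.*

1. *$\mathbb E\|\theta_n\|^p\to0$ if $0<p<1$, and $\mathbb E\|\theta_n\|^p\to\infty$ if $p\ge1$.*
2. *$\Delta_n\sqrt{\log n}\to\infty$.*
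3. *In Examples 1 and 3, $\sqrt n\,\theta_n\rightsquigarrow\mathcal N(0,I_d)$. In Example 1, $\Delta_n=(\log n)^{-1/2+o(1)}$.*

Clamping to a fixed interval thus recovers the efficient limit in every dimension. It cannot give a polynomial rate of normal approximation, such as those known for averaged SGD under global conditions on the noise (Shao and Zhang, 2022). Pathwise convergence together with diverging moments also occurs for Euler schemes with superlinear coefficients (Hutzenthaler et al., 2011). Here the mean gradient is linear and the effect comes from the weights.

## 5 Conclusion and Discussion

In the Gaussian location model, estimating the Fisher matrix from the importance weights destroys almost sure convergence as soon as $d\ge2$. Bounded conditioning restores convergence, but no choice within that class improves the exponent of the failure probability.

Our results concern one model and learning rates of order $1/k$. They do not say that divergence is likely from a good starting point when $k_0$ is large. It remains open how fast the clamping interval may grow without losing convergence, and what the exponent in Theorem 3 becomes for $\gamma_k=k^{-\beta}$ with $\beta<1$.

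## Appendix A. Proofs of main results

When one step is studied, we drop the index $k$, mark values at time $k+1$ by a prime, and write $v,Z,X,\gamma$ for $v_{k+1},Z_{k+1},X_{k+1},\gamma_{k+1}$. We set
$$
R=\|\theta\|,\qquad r=(1+R^2)^{1/2},\qquad \delta=\theta'-\theta .
$$
Note that $r$ is a $1$-Lipschitz function of $\theta$. The positive constants $K,c$ may change from line to line. They never depend on $k$ or on the current state, and neither does the meaning of "$R$ large".

For Example 2, put $S_k=(k+k_0)\mathcal I_k$, $G_k=S_k^{-1}$ and $s_0=\lambda_{\min}(S_0)$. Then (1) and (4) become
$$
\delta=a\,vGZ,\qquad S'=S+vZZ^\top,\qquad a=1-\gamma\in[1/2,1].\tag{5}
$$
In particular, $\|G_k\|\le1/s_0$ for all $k$.

### A.1 Proof of the alternative (Theorem 2, part 1)

Fix $x\ge1$, let the constants depend on $x$, and suppose $R\le2x$. By (3),
$$
\mathbb E_k\|\theta'\|^2\le\|\theta\|^2-\theta^\top G\theta+K\operatorname{tr}(G^2).
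$$
The Sherman–Morrison formula gives $\operatorname{tr}G-\operatorname{tr}G'=v\|GZ\|^2/(1+vZ^\top GZ)$. On $\{\|Z\|\le1\}$ the weight is bounded above and below, so
$$
\mathbb E_k[\operatorname{tr}G-\operatorname{tr}G']\ge c\operatorname{tr}(G^2).\tag{6}
$$
With these two constants, $W_k=\|\theta_k\|^2+(K/c)\operatorname{tr}G_k$ satisfies
$$
\mathbb E_kW_{k+1}\le W_k-\theta_k^\top G_k\theta_k\qquad\text{when }\|\theta_k\|\le2x.\tag{7}
$$
Stop the process when it leaves the ball of radius $2x$. The maximal inequality for nonnegative supermartingales gives
$$
\mathbb P_k\big(\sup\nolimits_j\|\theta_j\|<\infty\big)\ge1/2\qquad\text{on }\{W_k\le2x^2\}.\tag{8}
$$

Since $\operatorname{tr}G_k$ is nonincreasing, (6) implies $\sum_k\operatorname{tr}(G_k^2)\mathbf 1_{\{\|\theta_k\|\le x\}}<\infty$ almost surely. So if $\|\theta_k\|\le x$ infinitely often, then $W_k\le2x^2$ infinitely often. By (8) and Lévy's zero–one law, the trajectory is then almost surely bounded. As $x$ is arbitrary, almost every trajectory is bounded or tends to infinity.

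Now work on $\{\sup_k\|\theta_k\|\le2x\}$. By (7) and Theorem 4, applied to the stopped process, $W_k$ converges and $\sum_k\theta_k^\top G_k\theta_k<\infty$. Hence $\|\theta_k\|$ converges. The strong law for martingales with bounded conditional variances and (3) give
$$
S_n=\sum_{k<n}(I_d+\theta_k\theta_k^\top)+o(n).\tag{9}
$$
Thus $\|S_n\|=O(n)$ and $\sum_{k\ge1}\|\theta_k\|^2/k<\infty$. It follows that $\theta_k\to0$, and then $\mathcal I_k\to I_d$ by (9).

It remains to see that this event has positive probability. From $\theta\ne0$, the choice $Z=-tS\theta$ gives $\theta'=(1-atv)\theta$, which vanishes for a suitable $t>0$. From $\theta=0$, a basis vector $Z=e_i$ adds $e_ie_i^\top$ to $S$. Alternating these moves, a finite sequence of values of the $Z_j$ leads to $W_k<2x^2$. By continuity so do all nearby sequences, and (8) concludes. ∎

### A.2 The law of a step far from the minimizer

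Let $R\ge4$. Write $Z=-\zeta\,\theta/R+Z^\perp$, with $\zeta\sim\mathcal N(0,1)$ and $Z^\perp$ an independent standard Gaussian vector in $\theta^\perp$. Define
$$
\ell=\log v=R\zeta-\frac{R^2}2,\qquad \tau=\frac{2\zeta}R=1+\frac{2\ell}{R^2},\qquad w=\tau v,\qquad y=\frac{Z^\perp}\tau,\qquad Y=y-\frac\theta2 .
$$
Then $Z=\tau Y$ and $\delta=a\,wGY$. For fixed $y$, the variable $w$ changes the length of the step but not its direction. Let $\mathcal E=\{|\ell|\le R^2/4\}$, on which $\tau\in[1/2,3/2]$.

**Lemma 1.** *On $\{\tau>0\}$, the map $\ell\mapsto w$ is an increasing bijection onto $(0,\infty)$. The numbers $\ell$ and $\log w$ have the same sign, and $|\ell|\le|\log w|$. The pair $(w,y)$ has density*
$$
\kappa_R\,w^{-3/2}\,h(w)\,\tau^{d-1}e^{-\tau^2\|y\|^2/2},\qquad h(w)=\frac{\tau^{1/2}e^{-\ell^2/(2R^2)}}{1+2/(R^2\tau)},\qquad \kappa_R=\frac{e^{-R^2/8}}{(2\pi)^{d/2}R}.
$$
*This density is at most $K\kappa_Rw^{-3/2}e^{-\|y\|^2/8}$ on $\mathcal E$. It is at least $c\kappa_Rw^{-3/2}$ when $|\log w|\le R$ and $\|y\|\le2$.*

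*Proof.* We have $\log w=\ell+\log(1+2\ell/R^2)$, which gives the first two claims. The density of $\ell$ is
$$
(2\pi)^{-1/2}R^{-1}\exp\big(-R^2/8-\ell/2-\ell^2/(2R^2)\big).
$$
Use $e^{-\ell/2}=(\tau/w)^{1/2}$, $dw/d\ell=w(1+2/(R^2\tau))$ and $dZ^\perp=\tau^{d-1}dy$ to obtain the formula. Both bounds follow from $\tau\in[1/2,3/2]$, together with $|\ell|\le R$ for the lower one. ∎

### A.3 Proof of the divergence (Theorem 2, part 3)

Let $d\ge2$. Fix $\rho\in(0,1/2)$ and $b\in(\rho+1/2,1)$. Define
$$
M_\theta=(I_d+\theta\theta^\top)^{-1},\qquad Q=\operatorname{tr}(M_\theta S),\qquad \Xi=(d+1)\log\frac Q{s_0}-\log\det\frac{M_\theta S}{s_0},
$$
and the Lyapunov function
$$
V=r^{-\rho}+\Xi\,r^{-b}.
$$
Since $\operatorname{tr}M_\theta\ge d-1\ge1$, we have $Q\ge\lambda_{\min}(S)$. This is the essential use of $d\ge2$. The eigenvalues of $M_\theta S$ lie in $(0,Q]$, so $\Xi\ge\log(Q/s_0)$. Also $M_\theta\preceq I_d$ and $\det M_\theta=r^{-2}$. Therefore
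$$
s_0\le\|G\|^{-1}\le Q\le s_0e^{\Xi},\qquad 0\le\Xi\le(d+1)\log\frac{\operatorname{tr}S}{s_0}+2\log r.\tag{10}
$$

**Lemma 2.** *There is $R_0$, depending only on $d,s_0,\rho,b$, such that $\mathbb E_kV'\le V$ whenever $R\ge R_0$ and $V\le1$.*

*Proof.* **Step 1. A pathwise inequality.** For any vector $u$, the triangle inequality in $\mathbb R^{d+1}$ gives
$$
\big(\|u\|^2+\langle\theta,u\rangle^2\big)^{1/2}\le(1+\|\delta\|)\big(\|u\|^2+\langle\theta',u\rangle^2\big)^{1/2}.
$$
Hence $M_{\theta'}\preceq(1+\|\delta\|)^2M_\theta$, and $Q'\le(1+\|\delta\|)^2(Q+vZ^\top M_\theta Z)$. Moreover $r'/r\le1+\|\delta\|$ and $\det S'/\det S=1+vZ^\top GZ$. Using $1/Q\le\|G\|$, we obtain $\Xi'-\Xi\le P-L$, where
$$
P=(2d+4)\log(1+\|\delta\|)+(d+1)\log\big(1+v\|G\|Z^\top M_\theta Z\big),\qquad L=\log(1+vZ^\top GZ).
$$
Write $V'-V=(r'^{-\rho}-r^{-\rho})+\Xi(r'^{-b}-r^{-b})+(\Xi'-\Xi)r'^{-b}$. Since $\rho<b$ and $V\le1$,
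$$
V'-V\le D_1+D_2-D_3-D_4,\tag{11}
$$
with the nonnegative terms
$$
D_1=\big((r/r')^b-1\big)_+,\qquad D_2=P\,r'^{-b},\qquad D_3=(r^{-\rho}-r'^{-\rho})_+,\qquad D_4=L\,r'^{-b}.
$$
We shall show that, in mean, $D_4$ dominates $D_1$ and $D_3$ dominates $D_2$.

**Step 2. Two scales.** Put
$$
\sigma=\|G\theta\|+\|G\|,\qquad \omega=\big(\|G^{1/2}\theta\|+\|G^{1/2}\|\big)^2 .
$$
Then $\|G\|\le\sigma\le\omega\le(1+R)^2\|G\|$. As $V\le1$ implies $\Xi\le r^b$, (10) gives
$$
|\log\sigma|+|\log\omega|\le KR^b.\tag{12}
$$
By Lemma 5 and the Cauchy–Schwarz inequality,
$$
\|GY\|\le(1+\|y\|)\sigma,\qquad|\langle\theta,GY\rangle|\le(1+\|y\|)\omega.\tag{13}
$$

**Step 3. The positive terms on $\mathcal E$.** Fix $y$. Let $t=\|\delta\|/R=aw\|GY\|/R$ and $\chi=-\langle\theta,GY\rangle/(R\|GY\|)\in[-1,1]$. Then $\|\theta'\|^2=R^2(1-2t\chi+t^2)$. Consequently $r'<r$ only if $t<2\chi$, and always
$$
r'/r\ge\min(1,|1-t|).\tag{14}
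$$
The function $(|1-t|^{-b}-1)t^{-3/2}$ is integrable on $(0,2)$ and is $O(t^{-1/2})$ at $0$. So
$$
\int_0^\infty D_1\,\frac{dw}{w^{3/2}}\le\Big(\frac{\|GY\|}R\Big)^{1/2}\int_0^{2\chi_+}\frac{|1-t|^{-b}-1}{t^{3/2}}\,dt\le K\Big(\frac{\|GY\|\chi_+}R\Big)^{1/2}\le\frac KR|\langle\theta,GY\rangle|^{1/2}.
$$
Integrating in $y$ with Lemma 1 and (13) gives
$$
\mathbb E_k[D_1;\mathcal E]\le K\kappa_R\,R^{-1}\omega^{1/2}.\tag{15}
$$

Next, on $\mathcal E$ we have $vZ^\top M_\theta Z=w\tau Y^\top M_\theta Y\le\frac32w(\|y\|^2+\frac14)$. With (13), this gives $P\le K\log(1+mw)$, where $m=2\sigma(1+\|y\|)^2$. By (14), $(r/r')^b\le2+|1-t|^{-b}\mathbf 1_{\{|1-t|\le1/2\}}$. Using $\log(1+u)\le u^{1/2}$ on the singular part,
$$
\int_0^\infty\log(1+mw)\Big(\frac r{r'}\Big)^b\frac{dw}{w^{3/2}}\le m^{1/2}\Big(2\int_0^\infty\frac{\log(1+u)}{u^{3/2}}du+\int_{1/2}^{3/2}\frac{dt}{t|1-t|^{b}}\Big)\le Km^{1/2}.
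$$
Integrating in $y$ gives
$$
\mathbb E_k[D_2;\mathcal E]\le K\kappa_R\,r^{-b}\sigma^{1/2}.\tag{16}
$$

**Step 4. The positive terms outside $\mathcal E$.** We always have $D_1\le\|\delta\|$ and $D_2\le P$, so $D_1+D_2\le Kv(1+\|Z\|^2)$. The event $\{\ell<-R^2/4\}$ therefore contributes at most $Ke^{-R^2/4}$.

Since $D_1\le r$ and $\log v\le R\|Z\|$, we also have $D_1+D_2\le KR(1+\|Z\|)$. The event $\{\ell>R^2/4\}=\{\zeta>3R/4\}$ therefore contributes at most $KRe^{-9R^2/32}$. By (12), for $R$ large,
$$
\mathbb E_k[D_1+D_2;\mathcal E^c]\le KRe^{-R^2/4}\le\kappa_R\,r^{-b}\sigma^{1/2}.\tag{17}
$$

**Step 5. The negative terms.** By (12), the two ranges of $w$ used below lie in $\{|\log w|\le R\}$ for $R$ large. The lower bound of Lemma 1 thus applies to them.

Lemma 5 with $B=G$ gives a ball of values of $y$ on which $\|GY\|\ge\sigma/10$. If $y$ is in this ball and $w\in[80r/\sigma,160r/\sigma]$, then $\|\delta\|\ge4r$ and $r'\ge3r$. This event has probability at least $c\kappa_R(\sigma/r)^{1/2}$, so
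$$
\mathbb E_kD_3\ge c\kappa_R\,r^{-\rho-1/2}\sigma^{1/2}.\tag{18}
$$

Lemma 5 with $B=G^{1/2}$ gives a ball on which $Y^\top GY\ge\omega/100$. If $y$ is in this ball and $w\in[1/\omega,2/\omega]$, then $vZ^\top GZ=w\tau Y^\top GY\ge1/200$. Also $\|\delta\|\le6\sigma/\omega\le6$, so $r'\le7r$. This event has probability at least $c\kappa_R\omega^{1/2}$, so
$$
\mathbb E_kD_4\ge c\kappa_R\,r^{-b}\omega^{1/2}.\tag{19}
$$

Inserting (15)–(19) into (11) yields
$$
\mathbb E_kV'-V\le\kappa_R\Big\{\omega^{1/2}\big(KR^{-1}-cr^{-b}\big)+\sigma^{1/2}\big(Kr^{-b}-cr^{-\rho-1/2}\big)\Big\}.
$$
Both brackets are negative for $R$ large, because $\rho+1/2<b<1$. ∎

**End of the proof.** Let $\varepsilon_0=(1+R_0^2)^{-\rho/2}$. The condition $V\le\varepsilon_0$ implies both hypotheses of Lemma 2. So $(V_j)_{j\ge k}$, stopped when it exceeds $\varepsilon_0$, is a nonnegative supermartingale. If it never exceeds $\varepsilon_0$, then $\|\theta_j\|\ge R_0$ for all $j\ge k$, and part 1 forces divergence. The maximal inequality gives
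$$
\mathbb P_k(\|\theta_j\|\to\infty)\ge1-V_k/\varepsilon_0.\tag{20}
$$
By (10), $V_0\le K(1+\|\theta_0\|)^{-\rho}$, which proves the stated bound.

For an arbitrary initial state, take $Z_1=-te$, where $e=\theta_0/\|\theta_0\|$, or any unit vector if $\theta_0=0$. As $t\to\infty$, the weight $v_1$ stays bounded below, and
$$
\|\theta_1\|\ge \frac{v_1t}{2\|S_0\|}-\|\theta_0\|\to\infty,\qquad \operatorname{tr}S_1=\operatorname{tr}S_0+v_1t^2=O(\|\theta_1\|^2).
$$
Thus $V_1\to0$ by (10). By continuity $\mathbb P(V_1<\varepsilon_0/2)>0$, and (20) concludes. ∎

### A.4 Proof of the convergence in dimension one (Theorem 2, part 2)

Let $\phi_0(x)=\log x-x^{-1/2}$ and $\phi(x)=\phi_0(\max(x,1))\ge-1$. We show that $\mathbb E_k\phi(R')\le\phi(R)$ for all $R$ above some $R_0$, uniformly in $S\ge s_0$. Then $\phi(|\theta_j|)$, started at any time and stopped when $|\theta_j|<R_0$, has a finite limit almost surely. This excludes $|\theta_j|\to\infty$, and part 1 concludes.

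Here $Y=-\theta/2$, so $\theta'=(1-t)\theta$ with $t=aw/(2S)$. Put $\psi(t)=\phi(R|1-t|)-\phi(R)$. This function is nonpositive on $[0,2]$ and nonnegative elsewhere.

**Step 1. The limiting integral.** With $\phi_0$ in place of $\phi$, the function $\psi$ would equal $\log|1-t|-R^{-1/2}(|1-t|^{-1/2}-1)$. Passing to $\phi$ reduces its modulus and changes it only for $|1-t|<1/R$. Since $\phi_0$ is integrable on $(0,1)$, Lemma 6 gives
$$
\int_0^\infty\psi(t)\frac{dt}{t^{3/2}}\le-\frac c{\sqrt R}+\frac KR,\qquad\int_0^\infty|\psi(t)|(1+\log^2t)\frac{dt}{t^{3/2}}\le K.\tag{21}
$$

**Step 2. The event $\{\ell\ge-R\}$.** On this event $\tau>0$, and the density of $t$ is proportional to $t^{-3/2}h_0$, where $h_0=h\mathbf 1_{\{\ell\ge-R\}}$. The formula for $h$ gives
$$
\frac{d\log h}{d\ell}\le\frac{2-\ell}{R^2}\quad(\ell\ge0),\qquad|h_0-1|\le\frac{K(1+\ell^2)}{R^2}\quad(\ell\le2).
$$
In particular, $h$ is nonincreasing for $\ell\ge2$.

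Let $\ell_*$ and $h_*$ be the values of $\ell$ and $h$ at $t=2$. Since $w\ge2s_0t$, Lemma 1 gives $\ell\ge-K-|\log t|$, so $\ell_*\ge-K$. It follows that $h\le1+K/R^2$ for $t\ge2$, and that $h_*\ge1-K/R^2$ if $\ell_*\le2$. Using monotonicity where $\ell\ge2$, we obtain
$$
\frac{h_0}{h_*}\le1+\frac K{R^2}\quad(t\ge2),\qquad\frac{h_0}{h_*}\ge1-\frac{K(1+\log^2t)}{R^2}\quad(0<t\le2).
$$
By the sign pattern of $\psi$, this implies $\psi h_0/h_*\le\psi+KR^{-2}|\psi|(1+\log^2t)$ for all $t>0$. So (21) gives $\mathbb E_k[\psi(t);\ell\ge-R]\le0$ for $R$ large.

**Step 3. The event $\{\ell<-R\}$.** Here $|w|\le(1+R)e^{-R}$, so $|t|\le1/2$ for $R$ large. In this range $\psi(t)\le-t$ if $t\ge0$, and $\psi(t)\le2|t|$ if $t<0$. The event contains $\{1\le\zeta\le2\}$ when $R>6$, and $t=a(SR)^{-1}e^{-R^2/2}\zeta e^{R\zeta}$. Hence
$$
\mathbb E_k[\psi(t);\ell<-R]\le\frac{ae^{-R^2/2}}{SR}\Big(2\,\mathbb E|\zeta|-e^R\,\mathbb P(1\le\zeta\le2)\Big),
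$$
which is negative for $R$ large. ∎

### A.5 Proof of the upper bounds (Theorem 3)

Put $\lambda=\mu/\nu$, $U=\nu\gamma v$, $\Lambda_k=-\log(\nu\gamma_{k+1})$ and $z_k(R)=R/2-\Lambda_k/R$. With $\xi=-\langle X,\theta\rangle/R$, which is standard Gaussian under $\mathbb P^\star$,
$$
\log U=R\big(\xi+z_k(R)\big),\qquad\mathbb E_k[U\varphi(X)]=\nu\gamma\,\mathbb E^\star[\varphi(X)].\tag{22}
$$
From $\theta'=(I_d-\gamma vC)\theta+\gamma vCX$ we get
$$
R'\le R-U(\lambda R-\|X\|)\quad\text{if }U\le1,\qquad R'\le U(R+\|X\|)\quad\text{if }U>1.\tag{23}
$$

**Step 1. A time-dependent Lyapunov function.** Fix $\rho\in(0,1)$. For $k$ such that $\Lambda_k>0$, set
$$
\Psi_k(R)=r^\rho\Big(1+\frac{z_k(R)_+}{1+z_k(R)_+}\Big).
$$
The second factor lies in $[1,2]$ and equals $1$ when $R^2\le2\Lambda_k$. It is nondecreasing and $1$-Lipschitz in $R$, and nonincreasing in $k$. We claim that for some $k_1$,
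$$
\mathbb E_k\Psi_{k+1}(R')\le\Psi_k(R)+K\gamma^2,\qquad k\ge k_1.\tag{24}
$$

Let first $R$ be large. Put $z=z_k(R)$ and $D=r^{-\rho}(\Psi_{k+1}(R')-\Psi_{k+1}(R))$. By (23),
$$
D\le\begin{cases}-cU&\text{if }U\le1,\ \|X\|\le\lambda R/2,\\ 3U\|X\|&\text{if }U\le1,\ \|X\|>\lambda R/2,\\ 2U^\rho(1+\|X\|)&\text{if }U>1.\end{cases}
$$
For $u\ge0$ we have $(1+|u-z|)e^{-(u-z)^2/2}\le Ke^{u-z_+}$. Substituting $u=\xi+z$,
$$
\mathbb E^\star[U^{\rho-1}(1+\|X\|);U>1]\le K\int_0^\infty e^{-(1-\rho)Ru}e^{u-z_+}du\le\frac{Ke^{-z_+}}R .
$$
Together with (22) and the Gaussian tail of $\|X\|$, this gives
$$
\mathbb E_kD\le\gamma\Big(-c\,\mathbb P^\star(\xi\le-z)+Ke^{-cR^2}+\frac{Ke^{-z_+}}R\Big).\tag{25}
$$
Since $\Lambda_{k+1}-\Lambda_k=\log(1+\gamma)\in[\gamma/2,\gamma]$, we also have
$$
r^{-\rho}\big(\Psi_{k+1}(R)-\Psi_k(R)\big)\le-\frac{\gamma\,\mathbf 1_{\{z\ge1\}}}{2R(1+z)^2}.\tag{26}
$$

Choose $\bar z\ge1$ such that $Ke^{-z}\le\frac14(1+z)^{-2}$ for $z\ge\bar z$, with $K$ as in (25). If $z\ge\bar z$, the sum of (25) and (26) is negative for $R$ large, because $z\le R/2$. If $z<\bar z$, it is negative for $R$ large because $\mathbb P^\star(\xi\le-z)\ge\mathbb P^\star(\xi\le-\bar z)>0$. This proves (24) for all $R$ above some $R_0$.

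Now let $R\le R_0$, and take $k_1$ with $2\Lambda_{k_1}\ge(R_0+1)^2$. The second factor of $\Psi_{k+1}(R')$ exceeds $1$ only if $\|\delta\|>1$, so $\Psi_{k+1}(R')\le r'^\rho+K\|\delta\|^2$. By (3), $\mathbb E_k\|\delta\|^2\le K\gamma^2$ and $\mathbb E_kr'^2\le r^2+K\gamma^2$. Jensen's inequality gives (24).

**Step 2. The maximum.** By (2), $\mathbb E_k\|\delta\|\le\nu(R+\sqrt d)$, so every $\theta_k$ is integrable. By (24), $\Psi_k(\|\theta_k\|)+K\sum_{j>k}\gamma_j^2$ is a nonnegative supermartingale from time $k_1$. The maximal inequality, with Markov's inequality for $k<k_1$, gives
$$
\mathbb P\big(\sup\nolimits_k\|\theta_k\|>x\big)\le Kx^{-\rho},\qquad x\ge1.\tag{27}
$$

**Step 3. Localization.** Let $T=\inf\{k:\|\theta_k\|>x\}$ and $\alpha=\min(2\mu,1/2)$. On $\{T>k\}$, (3) gives
$$
\mathbb E_kR'^2\le(1-\alpha\gamma)R^2+Ke^{2x^2}\gamma^2,\tag{28}
$$
with $K$ independent of $x$. By Theorem 4, $\theta_k\to0$ almost surely on $\{T=\infty\}$. With (27), this proves part 1.

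Let $u_k=\mathbb E[\|\theta_k\|^2;T>k]$. We have $1-\alpha\gamma_{k+1}\le(\gamma_{k+2}/\gamma_{k+1})^\alpha$ and $\sum_k\gamma_k^{2-\alpha}<\infty$. Iterating (28) therefore gives
$$
u_k\le Ke^{2x^2}(k+1)^{-\alpha}.\tag{29}
$$
With $x^2=(\alpha/8)\log n$, we obtain
$$
\mathbb P(\|\theta_n\|>\varepsilon)\le Kx^{-\rho}+u_n/\varepsilon^2=O\big((\log n)^{-\rho/2}\big).
$$
As $\rho<1$ is arbitrary, this is the upper bound in part 2. ∎

### A.6 Proof of the lower bounds (Theorem 3)

It suffices to prove part 3. We keep the notation of Section A.5. For a time $k$, let $k^+=\inf\{j>k:\|\theta_j-\theta_k\|>1\}$, and write $R=\|\theta_k\|$. The next two lemmas are uniform in $k$, so they also apply at stopping times.

**Lemma 3 (Freezing).** *Let $\eta\in(0,1/2)$ and $N=e^{(1/2-\eta)R^2}$. For $R$ large, depending on $\eta$, we have $\mathbb P_k(k^+>N)\ge1/2$.*

*Proof.* Put $\epsilon=\eta/2$. The probability that $\|Z_j\|>(1-\epsilon)R$ for some $j\in(k,N]$ is at most $KNR^de^{-(1-\epsilon)^2R^2/2}$, which tends to $0$. For $k\le j<k^+$ we have $\|\theta_j\|\ge R-1$, so (2) gives
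$$
\mathbb E_j\big[v_{j+1}\|Z_{j+1}\|;\|Z_{j+1}\|\le(1-\epsilon)R\big]\le R\,\mathbb P^\star(\|X\|\ge\epsilon R-1).
$$
The expected total length of such steps up to time $\min(k^+,N)$ is thus at most $\nu(1+\log N)R\,\mathbb P^\star(\|X\|\ge\epsilon R-1)$. This also tends to $0$, and Markov's inequality concludes. ∎

**Lemma 4 (Overshoot).** *Let $A=18/\lambda$. There is $c_1>0$, depending only on $d,\mu,\nu$, with the following property. For each $\eta\in(0,1/8)$ and $R$ large, depending on $\eta$, if $k\le e^{R^2/8}$ and $2\eta R^2\le\log x\le R^2/4$, then*
$$
\mathbb P_k\big(k^+\le e^{R^2/2},\ x\le\|\theta_{k^+}\|<Ax\big)\ge c_1R/x.
$$

*Proof.* Let $\mathcal J$ be the set of $j$ with $-R\le\Lambda_j-R^2/2+\log x\le0$. For $R$ large, every $j\in\mathcal J$ satisfies $k\le j\le N-1$, and $\sum_{j\in\mathcal J}\gamma_{j+1}\ge R/2$.

Fix $j\in\mathcal J$ and suppose $k^+>j$, so that $R_j=\|\theta_j\|$ is within $1$ of $R$. For the step from $j$ to $j+1$, consider
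$$
\mathcal B_j=\{u\le U\le2u,\ \|X\|\le4\},\qquad u=4x/(\lambda R).
$$
On $\mathcal B_j$ we have $\|Z\|\in[R/2,2R]$, hence $\|\delta\|\in[2x,16x/\lambda]$. Since $R+1\le x$, it follows that $k^+=j+1$ and $x\le\|\theta_{j+1}\|<Ax$.

By (22), the condition $u\le U\le2u$ places $\xi$ in an interval of length $(\log2)/R_j$ with left endpoint $(\log u+\Lambda_j-R_j^2/2)/R_j$. This numerator has modulus at most $2R+O(\log R)$, so the interval lies in $[-3,3]$. Requiring the component of $X$ orthogonal to $\theta_j$ to have norm at most $1$, we get $\mathbb P^\star(\mathcal B_j)\ge c/R$. Therefore
$$
\mathbb P_j(\mathcal B_j)\ge\frac{\mathbb E_j[U;\mathcal B_j]}{2u}=\frac{\nu\gamma_{j+1}}{2u}\mathbb P^\star(\mathcal B_j)\ge\frac{c\gamma_{j+1}}x,
$$
where $c$ does not depend on $\eta$. The events $\{k^+>j\}\cap\mathcal B_j$ are disjoint, and $\mathbb P_k(k^+>j)\ge1/2$ by Lemma 3. Summing over $\mathcal J$ concludes. ∎

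**The cascade.** Fix an integer $m\ge2/c_1$. Put $\eta=A^{-2m}/10$ and $f(x)=e^{x^2/5}$, and let $x_*>\|\theta_0\|$ be a large constant. For large $n$, define $J=J(n)$ and $x_0<\dots<x_J$ by
$$
x_J=2\sqrt{\log n},\qquad x_{i+1}=f(x_i),\qquad x_0\in[x_*,f(x_*)).
$$
Then $J(n)\to\infty$. Let $T_0=1$ and $T_{i+1}=T_i^+$, with $\infty^+=\infty$, and set
$$
\mathcal A_i=\big\{T_i\le e^{x_i^2/8},\ x_i\le\|\theta_{T_i}\|<A^mx_i\big\},\qquad p_i=\mathbb E\big[\|\theta_{T_i}\|;\mathcal A_i\big].
$$

On $\mathcal A_i$, let $R=\|\theta_{T_i}\|$ and $x=A^lx_{i+1}$ with $0\le l<m$. If $x_*$ is large enough, then
$$
T_i\le e^{R^2/8},\qquad 2\eta R^2\le\log x\le R^2/4,\qquad R^2/2\le x_{i+1}^2/8 .
$$
So Lemma 4 applies to each of these $m$ values of $x$, and the resulting events are disjoint subsets of $\mathcal A_{i+1}$. Each contributes at least $x\cdot c_1R/x$ to the conditional mean of $\|\theta_{T_{i+1}}\|\mathbf 1_{\mathcal A_{i+1}}$. Hence $p_{i+1}\ge mc_1p_i\ge2p_i$.

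Given $\mathcal F_0$, the norm $\|\theta_1\|$ is a continuous unbounded function of $Z_1$, equal to $\|\theta_0\|$ at $Z_1=0$. Its law therefore charges every open interval above $\|\theta_0\|$. Each possible window $[x_0,A^mx_0)$ contains one of finitely many fixed unit intervals. So $p_0\ge c$ uniformly in $n$, and $\mathbb P(\mathcal A_J)\ge c\,2^J/x_J$.

On $\mathcal A_J$ we have $T_J\le\sqrt n$ and $\exp(\|\theta_{T_J}\|^2/4)\ge n$. By Lemma 3 with $\eta=1/4$, the conditional probability that $\|\theta_n\|\ge x_J-1$ is at least $1/2$. Thus
$$
\sqrt{\log n}\;\mathbb P\big(\|\theta_n\|\ge\sqrt{\log n}\big)\ge c\,2^{J(n)}\to\infty.\qquad∎
$$

### A.7 Proof of Corollary 1

By (27), $\sup_k\|\theta_k\|^p$ is integrable for $p<1$, so dominated convergence applies. For $p\ge1$, use part 3 of Theorem 3. This proves part 1.

If $\|\theta_n\|\ge1$, some coordinate of $\sqrt n\,\theta_n$ has modulus at least $\sqrt{n/d}$. Hence $\mathbb P(\|\theta_n\|\ge1)\le2d(\Delta_n+e^{-n/(2d)})$, and part 3 of Theorem 3 gives part 2.

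In Example 3, Theorem 3 gives $\theta_k\to0$. The strong law (9) holds on bounded trajectories whatever the conditioning, so $C_k\to I_d$. Theorem 1 therefore applies to Examples 1 and 3.

Finally, in Example 1,
$$
(n+k_0)\theta_n=k_0\theta_0+\sum_{k=1}^nZ_k+\sum_{k<n}\epsilon_{k+1},\qquad\epsilon_{k+1}=\theta_k+(v_{k+1}-1)Z_{k+1}.
$$
By (3), the $\epsilon_{k+1}$ are martingale increments with $\mathbb E_k\|\epsilon_{k+1}\|^2\le(d+4)\|\theta_k\|^2e^{\|\theta_k\|^2}$. Take $T$ and $x^2=(\alpha/8)\log n$ as in Section A.5. By (29),
$$
\mathbb E\Big\|\sum_{k<n}\epsilon_{k+1}\mathbf 1_{\{T>k\}}\Big\|^2\le Ke^{3x^2}n^{1-\alpha}=Kn^{1-5\alpha/8}.
$$
So, outside an event of probability $Kx^{-\rho}+O(n^{-c})$, the vector $\sqrt n\,\theta_n$ is within $n^{-c}$ of the standard Gaussian vector $n^{-1/2}\sum_{k\le n}Z_k$. A slab of width $2n^{-c}$ has Gaussian measure at most $n^{-c}$. Hence $\Delta_n=O((\log n)^{-\rho/2})$ for every $\rho<1$, and part 2 gives the matching lower bound. ∎

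## Appendix B. Auxiliary results

**Theorem 4 (Robbins and Siegmund, 1971).** *Let $(W_k)$, $(\alpha_k)$, $(\beta_k)$ be nonnegative adapted sequences with $\mathbb E_kW_{k+1}\le W_k-\alpha_k+\beta_k$ and $\sum_k\beta_k<\infty$ almost surely. Then, almost surely, $W_k$ has a finite limit and $\sum_k\alpha_k<\infty$.*

**Lemma 5.** *Let $d\ge2$ and $\|\theta\|\ge1$. Let $B$ be a $d\times d$ matrix and $m_B=\|B\theta\|+\|B\|$. For $y\in\theta^\perp$, put $Y=y-\theta/2$. Then $\|BY\|\le(1+\|y\|)m_B$. Moreover, $\|BY\|\ge m_B/10$ on some ball of $\theta^\perp$ of radius $1/2$ contained in $\{\|y\|\le2\}$.*

*Proof.* The first claim is the triangle inequality. Let $m$ be the maximum of $\|BY\|$ over $\|y\|\le1$. Taking $y=0$ gives $\|B\theta\|\le2m$. Comparing $y$ with $-y$ gives $\|By\|\le m\|y\|$ on $\theta^\perp$. Hence $\|B\|\le3m$ and $m_B\le5m$. The map $y\mapsto\|BY\|$ is $m$-Lipschitz, so it is at least $m/2$ within distance $1/2$ of a maximizer. ∎

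**Lemma 6.** *We have*
$$
\int_0^\infty\frac{\log|1-t|}{t^{3/2}}\,dt=0,\qquad 0<\int_0^\infty\frac{|1-t|^{-1/2}-1}{t^{3/2}}\,dt<\infty .
$$

*Proof.* Both integrals converge absolutely. With $t=u^2$, the first equals $2\int_0^\infty u^{-2}\log|1-u^2|\,du$. The integrand has the primitive $-u^{-1}\log|1-u^2|+\log\big(|1-u|/(1+u)\big)$, which extends continuously to $u=1$ and vanishes at $0$ and at $\infty$. The second claim follows from the first, because $s^{-1/2}-1>-\frac12\log s$ for all positive $s\ne1$. ∎
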